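# Strict local minimizers and exact rates for the subgradient-based SVM network: regular kernel matrices and all but countably many spectral shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Xue proved that their subgradient-based neural network (SGNN) for support vector machines with indefinite kernels converges to a critical point, exponentially or in finite time. That point may be a saddle point. We call the matrix $Q$ of the dual problem regular if finitely many explicit polynomials in its entries are nonzero. Fix a regular $Q$ and an initial point, and impose the conditions of Liu and Xue on the initial point and the penalty parameter. We prove that, for all but countably many real $s$, SGNN with matrix $Q+sI$ converges to a strict local minimizer of the shifted problem. The convergence takes finite time exactly when the limit is a vertex. Otherwise its exact exponential rate is the least eigenvalue of the reduced Hessian. The proof rests on Ax's transcendence theorem. For almost every training set, the sigmoid kernel gives a regular matrix at all but finitely many gains. For feasible initial points and all but finitely many regularization constants, any kernel matrix becomes regular after a generic change of its diagonal. An example shows that regularity cannot be omitted.

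## 1. Introduction

A support vector machine (SVM) is trained by solving a quadratic program built from a kernel. Let $(x_i,y_i)$, $i=1,\dots,n$, be training data with $y_i\in\{-1,1\}$, both labels being present. Let $k$ be a symmetric kernel and $\gamma>0$. Put
$$Q=(y_iy_jk(x_i,x_j))_{i,j=1}^n,\qquad Y=(y_1,\dots,y_n)^T,\qquad b=(1,\dots,1)^T.$$
We consider
$$\min_{\alpha\in\mathcal P}\ \phi_s(\alpha)=\tfrac12\alpha^T(Q+sI)\alpha-b^T\alpha,\qquad \mathcal P=\{\alpha\in[0,\gamma]^n:Y^T\alpha=0\}.\tag{1}$$
The usual dual problem has $s=0$. A large spectral shift $s$ is a familiar way to make an indefinite kernel matrix positive semidefinite [7]. Here $s$ may be arbitrarily small, so (1) remains nonconvex in general.

Liu and Xue [15] introduced a subgradient-based neural network (SGNN) for this problem, building on Forti, Nistri and Quincampoix [10]. Their main result [15, Theorem 4.1] states that the trajectory converges to a critical point when the penalty parameter is large. The convergence is exponential if the Łojasiewicz exponent of the limit is $1/2$, and takes finite time if it is $0$. The Łojasiewicz inequality with exponent $1/2$ is known for all quadratic programs [14, 16]. More recently, Langlois, Onwunta and Darbon [12] solved the gradient flow of a convex quadratic program in finitely many pieces. Thieu [18] proved that a related projection system approaches the critical set in the nonconvex case. For indefinite $Q$, these results do not tell whether the limit is a local minimizer.

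For smooth problems, a random initial point avoids strict saddle points [13], and the typical trajectory arrives along the slowest eigendirection [3]. Davis and Drusvyatskiy [8] extended saddle avoidance to proximal methods, which they damp so that preimages of null sets are null. Other nonsmooth results use persistent noise [4, 9]. Without such devices, projected gradient descent can converge to a saddle point with positive probability [17]. SGNN has the same defect, because its trajectories merge in finite time. In Section 6, an open set of initial points is attracted to a nondegenerate saddle point.

We show that varying one scalar removes this defect under an explicit condition on $Q$. The condition, called regularity, is the nonvanishing of finitely many polynomials, mainly Krylov determinants and resultants. Fix a regular $Q$ and an initial point, under the conditions of [15] on the initial point and the penalty parameter. Theorem 4.1 gives the following for all but countably many $s$.

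* The limit of SGNN is a strict local minimizer of (1).
* The limit is reached in finite time if and only if it is a vertex of $\mathcal P$.
* Otherwise the distance to the limit is asymptotic to $Ce^{-\mu t}$, where $C>0$ and $\mu>0$ is the least eigenvalue of the reduced Hessian.

The linear term, the constraints and the off-diagonal entries of $Q$ are never perturbed. This matters because the matrices produced by a given kernel often form a null set, about which a theorem for almost all quadratic programs would say nothing. We make no claim for a prescribed value such as $s=0$, since exceptional shifts do occur.

The main step uses Ax's theorem [1] to show that $s$ and the times spent between switches can be treated as independent variables. Our count of linear relations over $\mathbb R(s)$ is in the spirit of Bays, Kirby and Wilkie [2].

Section 2 collects known facts. Section 3 defines regularity and describes the trajectories. Section 4 proves the main theorem. Section 5 shows that regular matrices are plentiful, Section 6 treats kernels and gives the example, and Section 7 concludes. We use the following notation.

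* $e_i$: the $i$th coordinate vector.
* $\operatorname{aff}U$, $\operatorname{ri}U$, $\operatorname{cl}U$: the affine hull, relative interior and closure of $U$.
* $\iota_U$: the function equal to $0$ on $U$ and to $+\infty$ elsewhere.
* $\operatorname{td}_K$: transcendence degree over the field $K$.
* A vector $g$ is *cyclic* for a symmetric operator $A$ on a $d$-dimensional space if $\det(g,Ag,\dots,A^{d-1}g)\ne0$. Equivalently, no eigenvector is orthogonal to $g$. The eigenvalues are then simple.

## 2. Preliminaries

Let $p:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a proper polyhedral convex function. A *cell* of $p$ is a maximal subset of $\operatorname{dom}p$ on which $\partial p$ is constant. For a cell $F$, let $D_F$ be this constant value. Let $L_F$ be the linear space parallel to $\operatorname{aff}F$, and $\Pi_F$ the orthogonal projection onto $L_F$.

The cells are the projections of the relative interiors of the nonvertical faces of the epigraph. This gives the following standard facts.

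* **(C1)** There are finitely many cells. Each is a relatively open polyhedron on which $p$ is affine, and its relative boundary is a union of cells of lower dimension.
* **(C2)** $D_F$ is a polyhedron, and $\operatorname{aff}D_F=\xi_F+L_F^\perp$ for a unique $\xi_F\in L_F$.
* **(C3)** The nonempty faces of $D_G$ are the sets $D_F$ with $G\subset\operatorname{cl}F$. All points of $\operatorname{dom}p$ near a given point of $G$ lie in such cells $F$.

**Proposition 1** ([6]). *For a matrix $A$, a vector $b$ and $\alpha^0\in\operatorname{dom}p$, the inclusion $\dot\alpha\in b-A\alpha-\partial p(\alpha)$ has a unique locally Lipschitz solution on $[0,\infty)$ with $\alpha(0)=\alpha^0$. Along any locally Lipschitz curve $y$ in $\operatorname{dom}p$, for almost all $t$, we have $\frac{d}{dt}p(y)=\langle\zeta,\dot y\rangle$ for every $\zeta\in\partial p(y)$.*

**Proposition 2** (Ax [1, Theorem 3]). *Let $f_1,\dots,f_m$, $m\ge1$, be real analytic functions on an interval, linearly independent over $\mathbb Q$ modulo constants. Then*
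$$\operatorname{td}_{\mathbb R}\mathbb R(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})\ge m+1.$$

**Proposition 3** ([5, Section 2]). *The common zero set of finitely many real analytic functions on an open subset of $\mathbb R^m$ is a countable union of connected analytic submanifolds.*

## 3. SGNN and its switching structure

### 3.1. The network and regular matrices

We study the subgradient flow of $W_s=\phi_s+p$:
$$\dot\alpha\in b-(Q+sI)\alpha-\partial p(\alpha),\qquad\alpha(0)=\alpha^0.\tag{2}$$
SGNN is the case $p=p_\sigma$, where
$$p_\sigma(\alpha)=\sigma\Big(\sum_{i=1}^n\big(\max\{0,-\alpha_i\}+\max\{0,\alpha_i-\gamma\}\big)+(2n+1)\sqrt n\,|Y^T\alpha|\Big).$$
As in [15], let $\bar\alpha_i=\gamma/(2n_i)$, where $n_i$ is the number of labels equal to $y_i$. Let $c=\min_i\{\bar\alpha_i,\gamma-\bar\alpha_i\}$, and let $B_\gamma$ be the open ball with center $\bar\alpha$ and radius $2\gamma\sqrt n$. The condition of [15] on the penalty parameter is
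$$\sigma\ge\frac{4\gamma\sqrt n}{c}\big(4\gamma\sqrt n\,\|Q+sI\|+\sqrt n+1\big).\tag{3}$$
It implies $\sigma>2$.

**Proposition 4** ([15, Section 3.2]). *Assume (3) and $\alpha^0\in B_\gamma$. The trajectory of SGNN stays in $B_\gamma$ and reaches $\mathcal P$ in finite time. Once in $\mathcal P$, it stays there and solves (2) with $p=\iota_{\mathcal P}$.*

*Proof.* We recall the argument. Put $V=p_\sigma/\sigma$, $R=2\gamma\sqrt n$ and $M=2R\|Q+sI\|+\sqrt n$. Then $\|\nabla\phi_s\|\le M$ on $B_\gamma$.

Let $\alpha\in B_\gamma$ and $\zeta\in\partial V(\alpha)$. Outside the box $[0,\gamma]^n\subset B_\gamma$ we have $\langle\zeta,\alpha-\bar\alpha\rangle\ge c$. Hence $\frac{d}{dt}\frac12\|\alpha-\bar\alpha\|^2\le RM-\sigma c<0$ there, and $B_\gamma$ is invariant.

The same inequality gives $\|\zeta\|\ge c/R$ outside the box. If $Y^T\alpha\ne0$, then $\|\zeta\|\ge(2n+1)n-\sqrt n\ge c/R$. So, while $V>0$, the subgradient selected by the flow satisfies $\dot V\le\|\zeta\|(M-\sigma\|\zeta\|)\le-c/R$. Finally, $\partial p_\sigma\subset\partial\iota_{\mathcal P}$ on $\mathcal P$. ∎

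Until the end of Section 4, $p$ is any proper polyhedral convex function, $Q$ is any symmetric matrix and $b$ is any vector.

For a cell $F$, let $o_F$ be the point of $\operatorname{aff}F$ nearest to the origin, and set
$$Q_F=\Pi_FQ|_{L_F},\qquad\beta_F=\Pi_F(b-Qo_F)-\xi_F.$$
While a trajectory stays in $F$, projecting (2) onto $L_F$ gives
$$\dot\alpha=\beta_F-(Q_F+sI)(\alpha-o_F).\tag{4}$$
Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $Q_F$, with orthonormal eigenvectors $v_j$. When $Q_F+sI$ is invertible, the equilibrium of (4) in $\operatorname{aff}F$ is
$$\nu_F(s)=o_F+\sum_{j=1}^d\frac{\langle\beta_F,v_j\rangle}{\lambda_j+s}\,v_j.\tag{5}$$

The *switching functions* of $F$ are of two kinds.

* Each facet of $\operatorname{cl}F$ is given by an affine inequality $h(\alpha)\ge0$. It contributes $\ell(s,\alpha)=h(\alpha)$.
* Each facet of $D_F$ is given by an affine inequality $h(\zeta)\ge0$ with $\nabla h\in L_F^\perp$. It contributes $\ell(s,\alpha)=h(b-(Q+sI)\alpha)$.

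They are nonnegative along a trajectory that stays in $F$. Conversely, a solution of (4) along which they are all nonnegative solves (2). For $z\in L_F$,
$$\ell(s,o_F+z)=\ell(s,o_F)+\langle g_\ell,z\rangle,\tag{6}$$
where $g_\ell=\Pi_F\nabla h$ for the first kind and $g_\ell=-\Pi_FQ\nabla h$ for the second. Thus $g_\ell$ does not depend on $s$, and $\ell(s,o_F)$ is affine in $s$.

**Definition.** The matrix $Q$ is *regular for $p$* (and the given $b$) if the following hold for all cells $F,F'$ of positive dimension.

* **(R1)** The vector $\beta_F$ and all the vectors $g_\ell$ of $F$ are cyclic for $Q_F$.
* **(R2)** If $L_F\ne L_{F'}$, then $Q_F$ and $Q_{F'}$ have no common eigenvalue.
* **(R3)** If $F\ne F'$ and $\operatorname{aff}F=\operatorname{aff}F'$, then no three eigenvalues of $Q_F$ form an arithmetic progression.

Each condition says that certain polynomials in the entries of $Q$ are nonzero. These are determinants for (R1), resultants for (R2), and the product of $\lambda_i+\lambda_k-2\lambda_j$ over distinct $i,j,k$ for (R3). Condition (R3) is vacuous for $p=\iota_{\mathcal P}$.

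**Property 1.** *If $Q$ is regular, there is a finite set $\Sigma_0$ such that, for $s\notin\Sigma_0$, every $Q_F+sI$ is invertible and $\ell(s,\nu_F(s))\ne0$ for every switching function $\ell$ of every cell $F$.*

*Proof.* If $\dim F\ge1$, then by (5), (6) and (R1) the rational function $\ell(s,\nu_F(s))$ has a pole at each $-\lambda_j$. So it is not identically zero.

If $F=\{o\}$, each facet of $D_F$ equals $D_G$ for a one-dimensional cell $G$ with $o\in\operatorname{cl}G$. The equation $\ell(s,o)=0$ then means $\nu_G(s)=o$. This holds for at most one $s$, since $\beta_G\ne0$. ∎

### 3.2. Basic dynamic properties

**Proposition 5.** *Let $u$ be a quadratic function such that $u+p$ has finitely many critical points. Let $y$ be a bounded, locally Lipschitz solution of $\dot y\in-\nabla u(y)-\partial p(y)+r(t)$ on a half-line, where $r\in L^2$ and $r(t)\to0$. Then $y$ converges to a critical point $y^*$, and $-\nabla u(y^*)\in\partial p(y(t))$ for all large $t$.*

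*Proof.* We have
$$\tfrac{d}{dt}(u+p)(y)=\langle r-\dot y,\dot y\rangle\le\tfrac12\|r\|^2-\tfrac12\|\dot y\|^2,$$
so $\dot y\in L^2$. Hence the oscillation of $y$ on $[t,t+1]$ tends to zero, and so does the essential infimum of $\|r-\dot y\|$ there. Since $\partial p$ has closed graph, every limit point is critical. The limit set is connected, so it is a single point $y^*$.

The convex function $\tilde p=p+\langle\nabla u(y^*),\cdot\rangle$ is minimal at $y^*$, and $\dot y=-\eta+o(1)$ with $\eta\in\partial\tilde p(y)$. As $\partial\tilde p$ takes finitely many values, there is $\delta>0$ such that $\|\eta\|\ge\delta$ whenever $\tilde p(y)>\min\tilde p$. For large $t$, this gives $\frac{d}{dt}\tilde p(y)\le-\delta^2/2$ whenever $\tilde p(y)>\min\tilde p$. Therefore $y(t)$ minimizes $\tilde p$ for all large $t$. ∎

We next exclude accumulation of switches. For convex quadratic programs this is proved in [12]. We need it only as a tool, and include a proof of the required version. Its first half uses the Laplace transform idea of [11].

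**Proposition 6.** *For a solution of (2), every compact time interval splits into finitely many intervals on whose interiors the solution stays in one cell.*

*Proof.* Cells are defined by finitely many affine equations and inequalities. By compactness, it therefore suffices to show that on each side of any time $T$ the solution agrees locally with a function analytic at $T$. Put $A=Q+sI$.

*The right side.* For $\omega>\|A\|$, let $z(\omega)$ minimize $W_s+\frac\omega2\|\cdot-\alpha(T)\|^2$. Then $z(\omega)\to\alpha(T)$ as $\omega\to\infty$. Choose a cell $F$ that contains $z(\omega)$ for an unbounded set of $\omega$, and let $x(t)$ solve (4) with $x(0)=\alpha(T)$.

For these $\omega$, both $z(\omega)$ and $\omega\int_0^\infty e^{-\omega t}x(t)\,dt$ solve
$$\omega(z-\alpha(T))=\Pi_F(b-Az)-\xi_F,\qquad z\in\operatorname{aff}F,$$
so they coincide. By the optimality of $z(\omega)$, every switching function of $F$ satisfies
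$$\omega\int_0^\infty e^{-\omega t}\ell(s,x(t))\,dt=\ell(s,z(\omega))\ge0.$$
Hence the first nonzero Taylor coefficient of $\ell(s,x(t))$, if there is one, is positive. So $x$ solves the inclusion for small $t\ge0$, and $\alpha(T+t)=x(t)$ by uniqueness.

*The left side.* Near $\alpha(T)$, the increment of $p$ equals its directional derivative. After a translation, it suffices to prove the following claim.

*Let $p$ be polyhedral and sublinear, and let $f$ be analytic at $0$. If $x$ is Lipschitz, $x(0)=0$ and $\dot x\in f(t)-Ax-\partial p(x)$ for small $t<0$, then $x$ agrees for small $t\le0$ with a function analytic at $0$.*

We use induction on the number of cells. Projecting onto the span of $\operatorname{dom}p$, we may assume that this span is the whole space. Moving a linear part of $p$ into $f$, we may assume that $0\in\partial p(0)$, and that $p$ is the indicator of a cone if it is linear on its domain.

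The cell $M$ containing $0$ is a subspace, $p$ is invariant under translation by $M$, and $\partial p(0)\subset M^\perp$. Let $\dot m=\Pi_M(f-Am)$ with $m(0)=0$, and put $z=x-m$. Then
$$\dot z\in\psi(t)-Az-\partial p(z),\qquad\psi=(I-\Pi_M)(f-Am),$$
where $\psi$ is analytic with values in $M^\perp$.

If $p$ is not an indicator, put $k=0$ and $\psi_0=\psi(0)$. If $p$ is an indicator, then $\partial p(z)\perp z$, and Gronwall's inequality gives $\|z(t)\|\le C\int_t^0\|\psi\|$. In that case either $\psi\equiv0$ and $z\equiv0$, which covers the start of the induction, or $\psi(t)=|t|^k\psi_0+O(|t|^{k+1})$ for $t<0$, with $\psi_0\ne0$.

In both remaining cases $y(\vartheta)=e^{(k+1)\vartheta}z(-e^{-\vartheta})$ is bounded and satisfies
$$y'\in(k+1)y+\psi_0-\partial p(y)+O(e^{-\vartheta}).$$
The function $p-\frac{k+1}2\|\cdot\|^2-\langle\psi_0,\cdot\rangle$ is strictly concave on each cell, so it has finitely many critical points. By Proposition 5, $y$ tends to one of them, say $y^*$.

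If $y^*\notin M$, then $\partial p(y^*)$ is a proper face of $\partial p(0)$, and it contains $\partial p(z(t))$ for small $t<0$. So we may replace $p$ by the support function of this face, which has fewer cells.

If $y^*\in M$, then $(k+1)y^*+\psi_0\in M^\perp$, so $y^*=0$. Proposition 5 gives $\psi_0\in\partial p(z(t))$ for small $t<0$. Thus $z(t)$ lies in the cone $K=\{z:p(z)=\langle\psi_0,z\rangle\}$. This cone is a union of cells, and in both cases it differs from $\operatorname{dom}p$. So we may replace $p$ by $p+\iota_K$, which has fewer cells.

The induction hypothesis now applies to $z$, and the claim follows for $x=z+m$. ∎

An *itinerary* consists of cells $F_0,\dots,F_N$, cells $G_i\subset\operatorname{cl}F_i$, and a switching function $\ell_i$ of $F_i$ for each $i<N$. For $i\ge1$ we require $F_i\ne F_{i-1}$ and $G_i\subset\operatorname{cl}F_{i-1}$. There are countably many itineraries.

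Write $\nu_i=\nu_{F_i}(s)$. Given $\alpha^0$ and durations $\tau_0,\dots,\tau_{N-1}>0$, define
$$\alpha^{i+1}=\nu_i+e^{-\tau_i(Q_{F_i}+sI)}\,\Pi_{F_i}(\alpha^i-\nu_i).\tag{7}$$
The *equations of the itinerary* are
$$\alpha^i\in\operatorname{aff}G_i\quad(0\le i\le N),\qquad\ell_i(s,\alpha^{i+1})=0\quad(0\le i<N).\tag{8}$$

**Theorem 3.1.** *Let $Q$ be regular and $s\notin\Sigma_0$. Every bounded solution of (2) converges to a point $\nu$ with $b-(Q+sI)\nu\in\operatorname{ri}\partial p(\nu)$. There are an itinerary and positive durations satisfying (8) such that $\nu=\nu_N\in F_N$. After time $\sum_i\tau_i$, the solution follows (4) for $F_N$, starting from $\alpha^N$.*

*Proof.* A critical point in a cell $F$ equals $\nu_F(s)$, so there are finitely many. Proposition 5 gives the limit $\nu$, and Property 1 gives the relative interior condition. For large $t$, the set $\partial p(\alpha(t))$ is a face of $\partial p(\nu)$ containing $b-(Q+sI)\nu$. It therefore equals $\partial p(\nu)$, so $\alpha(t)$ lies in the cell of $\nu$.

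Apply Proposition 6 and merge consecutive intervals with the same cell. This gives cells $F_i$, durations $\tau_i$ and switching points $\alpha^i$ obeying (7). Let $G_i$ be the cell of $\alpha^i$. If all switching functions of $F_i$ were positive at $\alpha^{i+1}$, the solution of (4) would continue in $F_i$ as a solution of (2). Uniqueness would then give $F_{i+1}=F_i$. So one of them vanishes there. ∎

## 4. Determining the limit and the convergence rate via Ax's theorem

The next proposition separates the shift from the durations.

**Proposition 7.** *Let $\tau_0,\dots,\tau_{i-1}$ be real analytic functions of $s$ on an interval. Put*
$$V_i=\operatorname{span}_{\mathbb R}\{1,s,\tau_0,\dots,\tau_{i-1}\},\qquad\mathbb E_i=\mathbb R(s)(e^f:f\in V_i),$$
$$r_i=\dim_{\mathbb Q}\Big\{q\in\mathbb Q^i:\ s\sum_mq_m\tau_m\in V_i\Big\}.$$
*Suppose that $e^{s\tau_m}\in\mathbb E_i$ for all $m<i$. Then:*

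*(a) exponentials of elements of $V_i$ that are distinct modulo constants are linearly independent over $\mathbb R(s)$;*

*(b) $\operatorname{td}_{\mathbb R(s)}\mathbb R(s,\tau_0,\dots,\tau_{i-1})=i-r_i$.*

*Proof.* Take any finite subset of $V_i$ that contains $s$ and the exponents needed to express all the $e^{s\tau_m}$. It generates a free abelian subgroup of $V_i/\mathbb R$. Let $f_1,\dots,f_M$ represent a basis of this subgroup.

Choose $i-r_i$ of the functions $s\tau_m$ that are $\mathbb Q$-linearly independent modulo $V_i$. Proposition 2, applied to these functions and the $f_k$, gives
$$\operatorname{td}_{\mathbb R(s)}\mathbb R(s,\tau_0,\dots,\tau_{i-1},e^{f_1},\dots,e^{f_M})\ge M+i-r_i.$$

On the other hand, a basis of the space defining $r_i$ gives $r_i$ relations $\sum_m(q_ms-c_m)\tau_m\in\mathbb R[s]$ with real $c_m$. Their coefficient vectors are independent over $\mathbb R(s)$, because the leading coefficients $q$ are independent. So the transcendence degree in (b) is at most $i-r_i$.

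Comparing the two bounds proves (b), and shows that $e^{f_1},\dots,e^{f_M}$ are algebraically independent over $\mathbb R(s)$. Distinct Laurent monomials in them are thus linearly independent, which proves (a). ∎

**Proposition 8.** *Let $Q$ be regular. Fix $\alpha^0$ and an itinerary. Suppose that positive analytic functions $\tau_0(s),\dots,\tau_{N-1}(s)$ satisfy (8) on an open interval disjoint from $\Sigma_0$. Then $\langle\alpha^N-\nu_N,v\rangle$ is not identically zero for any eigenvector $v$ of $Q_{F_N}$.*

*Proof.* Let $d_i=\dim F_i$, and let $\lambda_{i1}<\dots<\lambda_{id_i}$ and $v_{ij}$ be the eigenvalues and unit eigenvectors of $Q_{F_i}$. Put $c_{ij}=\langle\alpha^i-\nu_i,v_{ij}\rangle$. For $i<N$, put
$$a_i=\ell_i(s,\nu_i)\ne0,\qquad g_{ij}=\langle g_{\ell_i},v_{ij}\rangle\ne0,\qquad w_i=e^{-s\tau_i}.$$

**Step 1: reduction.** Since $a_i\ne0=\ell_i(s,\alpha^{i+1})$, we have $d_i\ge1$ for $i<N$. If $d_i=1$, then (6) and (8) determine $\alpha^{i+1}$ as an affine function of $s$. Discard the itinerary up to and including the last such index. We may thus assume that $d_i\ge2$ for all $i<N$, and that $\alpha^0$ is affine in $s$.

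Define
$$\Delta_i=\sum_jg_{ij}c_{ij}e^{-\lambda_{ij}\tau_i},\qquad h_{ij}=\nu_i-\frac{a_i}{g_{ij}}v_{ij}.$$
By (7) and (8), $a_i+w_i\Delta_i=0$. Hence $\Delta_i\ne0$ and
$$w_i=-\frac{a_i}{\Delta_i},\qquad\alpha^{i+1}=\frac1{\Delta_i}\sum_jg_{ij}c_{ij}e^{-\lambda_{ij}\tau_i}\,h_{ij}.\tag{9}$$
The points $h_{ij}$ are rational in $s$, and they affinely span the hyperplane
$$H_i(s)=\{\alpha\in\operatorname{aff}F_i:\ell_i(s,\alpha)=0\}.$$
By (9) and induction, $w_i$ and the coordinates of $\alpha^{i+1}$ lie in $\mathbb E_{i+1}$. So Proposition 7 applies for every $i\le N$.

We prove the following two statements by induction on $i$.

* $(A_i)$: the functions $1,s,\tau_0,\dots,\tau_{i-1}$ are linearly independent over $\mathbb R$.
* $(B_i)$: no $c_{ij}$ is identically zero.

Statement $(B_N)$ is the assertion. Statement $(A_0)$ is trivial. Statement $(B_0)$ holds because $c_{0j}$ is a rational function with a pole at $-\lambda_{0j}$, by (5) and (R1).

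Under $(A_i)$, Proposition 7(a) has the following consequence. Consider functions of independent real variables $s,t_0,\dots,t_{i-1}$ that are finite sums of polynomials in $s$ times exponentials of linear forms. The substitution $t_m=\tau_m(s)$ is injective on this ring, so it identifies its fraction field with $\mathbb E_i$. Therefore *every identity in $\mathbb E_i$ remains true when the $\tau_m$ are replaced by independent variables $t_m$.*

In this reading, (9) shows that $c_{mj}$ depends only on $s,t_0,\dots,t_{m-1}$, and $w_m$ only on $s,t_0,\dots,t_m$. Both are rational in $s$.

**Step 2: proof of $(B_i)$ for $i\ge1$.** Assume $(A_i)$ and $(B_{i-1})$. Suppose that an affine function with coefficients in $\mathbb R(s)$ vanishes at $\alpha^i$. The exponentials $e^{-\lambda_{i-1,l}t_{i-1}}$ in (9) are linearly independent, so the function vanishes at every $h_{i-1,l}$, and hence on $H_{i-1}(s)$. In particular,
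$$H_{i-1}(s)\subset\operatorname{aff}G_i\subset\operatorname{aff}F_i.\tag{10}$$
By (6), $H_{i-1}(s)$ contains a point $z(s)$ that is affine in $s$. If $c_{ij}\equiv0$, then $\langle z(s)-\nu_i,v_{ij}\rangle\equiv0$. But this function has a pole at $-\lambda_{ij}$. This proves $(B_i)$.

**Step 3: a dependent duration is a rational combination of earlier ones.** Let $i<N$. Assume $(A_m)$ and $(B_m)$ for $m\le i$, and suppose that $(A_{i+1})$ fails. Then $\tau_i\in V_i$ and $V_{i+1}=V_i$.

We first show that $r_i=0$. Otherwise some product $\prod_{m<i}w_m^{q_m}$, with integers $q_m$ not all zero, is the exponential of an affine function of $s,t_0,\dots,t_{i-1}$. Take the largest $m$ with $q_m\ne0$ and vary only $t_m$. Then $|\Delta_m|$ is a single exponential in $t_m$. This is impossible, because $\Delta_m$ has $d_m\ge2$ nonzero terms with distinct exponents.

By Proposition 7(b), the functions $s,\tau_0,\dots,\tau_{i-1}$ are therefore algebraically independent. Adjoining $\tau_i$ does not change the transcendence degree, so $r_{i+1}=1$. Hence there are rationals $q_m$ such that $f=\tau_i-\sum_{m<i}q_m\tau_m$ satisfies $sf\in V_i$. As also $f\in V_i$, algebraic independence forces $f$ to be constant.

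Thus $w_i=e^{-fs}\prod_{m<i}w_m^{q_m}$. Raise this identity to an integer power that clears the denominators of the $q_m$, and pass to independent variables. We obtain
$$|w_i|=e^{-fs}\prod_{m<i}|w_m|^{q_m}.$$
Here $\tau_i$ is read as $f+\sum q_mt_m$. By (9), $w_i$ is then rational in $s$, as are the other $w_m$. So $f=0$, and
$$\tau_i=\sum_{m<i}q_mt_m,\qquad|w_i|=\prod_{m<i}|w_m|^{q_m}.\tag{11}$$
Since $\tau_i(s)>0$, we have $i\ge1$ and the linear form in (11) is nonzero.

**Step 4: (11) is impossible.** Drop the index $i$, and mark the index $i-1$ by a prime. Put $t=t_{i-1}$, $\kappa=q_{i-1}$ and $t^*=\sum_{m<i-1}q_mt_m$. Fix generic values of $s,t_0,\dots,t_{i-2}$, meaning values outside the zero sets of the finitely many nonzero analytic functions that occur below.

Put $\theta_l(t)=g'_lc'_le^{-\lambda'_lt}/\Delta'(t)$. Then $\sum_l\theta_l=1$ and $\alpha^i=\sum_l\theta_lh'_l$. By (9) and (11), there is a constant $C\ne0$ such that, for large $t$,
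$$\sum_jg_je^{-\lambda_jt^*}\Big\langle\sum_l\theta_l(t)h'_l-\nu,\ v_j\Big\rangle e^{-\kappa\lambda_jt}=C\,|\Delta'(t)|^\kappa.\tag{12}$$

*Case 1: $\kappa=0$.* The functions $\theta_l$ are linearly independent and sum to $1$. So $\sum_jg_je^{-\lambda_jt^*}\langle h'_l-\nu,v_j\rangle=C$ for every $l$. Subtracting the equations for $l=1$ and $l=2$ gives
$$\sum_jg_j\langle u,v_j\rangle e^{-\lambda_jt^*}=0,\qquad u=\frac{v'_1}{g'_1}-\frac{v'_2}{g'_2}.$$
The constant vector $u$ is nonzero, and it lies in $L_F$ by (10). So this is a nontrivial exponential sum in $t^*$. Since $t^*$ is a nonzero linear form in this case, the sum does not vanish at generic values. This is a contradiction.

*Case 2: $\kappa\ne0$ and $L_F\ne L_{F'}$.* As a function of $s$, the point $h'_1$ has poles only among the $-\lambda'_l$. By (R1) and (R2), $\langle h'_1-\nu,v_j\rangle$ has a pole at $-\lambda_j$. It is therefore nonzero for generic $s$.

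As $t\to+\infty$, we have $\theta_1\to1$ and $\theta_l\to0$ for $l\ge2$. The left side of (12) is thus asymptotic to a nonzero multiple of $e^{-\kappa\lambda_jt}$, with $j=1$ or $j=d$ according to the sign of $\kappa$. The right side is asymptotic to a nonzero multiple of $e^{-\kappa\lambda'_1t}$. Hence $\lambda_j=\lambda'_1$, contrary to (R2).

*Case 3: $\kappa\ne0$ and $L_F=L_{F'}$.* Both affine hulls contain $G=G_i$, so they coincide, and we may take $v'_j=v_j$. Since $F\ne F'$, (C1) gives $\dim G<d$. By (10), $\operatorname{aff}G=H'(s)$, which is a hyperplane in $\operatorname{aff}F$ with normal $g'=g_{\ell'}$.

By (C3), $D_F$ and $D_{F'}$ are distinct faces of $D_G$. So $\xi_F-\xi_{F'}$ is a nonzero element of $L_F\cap L_G^\perp$, and
$$\beta_{F'}-\beta_F=\xi_F-\xi_{F'}=\rho g',\qquad\rho\ne0.$$
It follows that
$$\langle\alpha^i-\nu,v_j\rangle=-\frac{a'}{g'_j}(\theta_j+\varepsilon_j),\qquad\varepsilon_j(s)=-\frac{\rho\,(g'_j)^2}{(\lambda_j+s)\,a'(s)}.$$
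Equation (12) becomes
$$\sum_jb_j(\theta_j+\varepsilon_j)|\theta_j|^\kappa=1\tag{13}$$
for large $t$, with nonzero constants $b_j$.

We claim that, for generic $s$,
$$\varepsilon_j\ne0,\qquad1+\kappa+\kappa\varepsilon_1\ne0,\qquad\varepsilon_1+\varepsilon_2\ne-2.\tag{14}$$
The function $a'$ has a pole at every $-\lambda_l$. So $\varepsilon_j$ is a nonzero rational function that vanishes at $-\lambda_l$ for each $l\ne j$. In particular it is nonconstant, which gives the first two claims.

Suppose that $\varepsilon_1+\varepsilon_2\equiv-2$. Then $d=2$, since otherwise both terms vanish at $-\lambda_3$. Hence $2a'=\rho\sum_j(g'_j)^2/(\lambda_j+s)$. Comparing with (5) and (6) gives $\ell'(s,o_{F'})\equiv0$ and $\beta_{F'}=\rho g'/2$. Thus $o_G=o_{F'}$ and $\beta_G=\Pi_G\beta_{F'}=0$. As $\dim G=1$, this contradicts (R1). So (14) holds.

As $t\to+\infty$, we have $\theta_2\to0$, $\theta_{j+1}=o(\theta_j)$ and $\theta_1=1-\theta_2(1+o(1))$. If $\kappa<0$, the term $j=d$ in (13) is unbounded and dominates the others, which is impossible. So $\kappa>0$. Subtracting its limit from (13) gives
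$$b_1(1+\kappa+\kappa\varepsilon_1)\,\theta_2\,(1+o(1))=b_2\varepsilon_2|\theta_2|^\kappa(1+o(1)).$$
By (14), $\kappa=1$.

Absorb the eventual signs of the $\theta_j$ into the $b_j$. Then (13) says that the quadratic form
$$\sum_jb_jX_j^2+\Big(\sum_jb_j\varepsilon_jX_j\Big)\Big(\sum_jX_j\Big)-\Big(\sum_jX_j\Big)^2$$
vanishes at $X_j=g'_jc'_je^{-\lambda_jt}$ for all large $t$. Each of the exponents $2\lambda_1$, $\lambda_1+\lambda_2$ and $2\lambda_2$ comes from only one monomial, the last by (R3). Therefore
$$b_1(1+\varepsilon_1)=b_2(1+\varepsilon_2)=1,\qquad b_1\varepsilon_1+b_2\varepsilon_2=2.$$
These equations give $b_1+b_2=0$ and then $\varepsilon_1+\varepsilon_2=-2$, contrary to (14).

All three cases are impossible. So $(A_{i+1})$ holds, and the induction is complete. ∎

We can now prove the main result.

**Theorem 4.1.** *Let $Q$ be regular for $p$, and let $\alpha^0\in\operatorname{dom}p$. There is a countable set $\Sigma\subset\mathbb R$ with the following property. If $s\notin\Sigma$ and the solution $\alpha(t)$ of (2) is bounded, then it converges to a point $\nu$. Let $F$ be the cell of $\nu$, and let $\lambda_1<\dots<\lambda_d$ be the eigenvalues of $Q_F$, with unit eigenvectors $v_j$. Then:*

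*(i) $\nu$ is a strict local minimizer of $W_s$, and $b-(Q+sI)\nu\in\operatorname{ri}\partial p(\nu)$.*

*(ii) If $d=0$, then $\alpha(t)$ reaches $\nu$ in finite time.*

*(iii) If $d\ge1$, then $\lambda_1+s>0$ and, for all large $t$,*
$$\alpha(t)=\nu+\sum_{j=1}^dC_je^{-(\lambda_j+s)t}v_j,\qquad\text{with every }C_j\ne0.$$
*In particular, $e^{(\lambda_1+s)t}\|\alpha(t)-\nu\|\to|C_1|>0$.*

*For SGNN, assume either that $\alpha^0\in B_\gamma$ and $Q$ is regular for $p_\sigma$ with $\sigma$ fixed, or that $\alpha^0\in\mathcal P$ and $Q$ is regular for $\iota_{\mathcal P}$. Then, for all but countably many $s$ satisfying (3), conclusions (i)–(iii) hold for the corresponding $p$. The limit is a strict local minimizer of (1), and $d=0$ exactly when it is a vertex of $\mathcal P$. Under the second assumption, $\sigma$ may depend on $s$.*

*Proof.* Fix an itinerary and one of the eigenvectors $v_j$ of $Q_{F_N}$. The equations (8), together with $\langle\alpha^N-\nu_N,v_j\rangle=0$, define an analytic subset $Z$ of $(\mathbb R\setminus\Sigma_0)\times(0,\infty)^N$ in the variables $(s,\tau)$. By Proposition 3, $Z$ is a countable union of connected analytic manifolds.

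Suppose that $s$ is nonconstant on one of them. Then its differential is nonzero somewhere, so the manifold contains an analytic arc $s\mapsto(s,\tau(s))$. This contradicts Proposition 8. Hence $Z$ has countable projection to the $s$-axis. Let $\Sigma$ be the union of $\Sigma_0$ and these projections, over all itineraries and all $j$. It is countable.

Let $s\notin\Sigma$. Theorem 3.1 gives convergence, the relative interior condition, statement (ii), and the expansion in (iii). By the choice of $\Sigma$, every $C_j$ is nonzero. Since $\alpha(t)\to\nu$, every $\lambda_j+s$ is positive. This proves (iii).

By the relative interior condition and (C2), there is $\epsilon>0$ such that
$$p(\nu+z)-p(\nu)\ge\langle b-(Q+sI)\nu,z\rangle+\epsilon\|z-\Pi_Fz\|\qquad\text{for all }z.$$
Hence, for some constant $C$,
$$W_s(\nu+z)-W_s(\nu)\ge\tfrac12(\lambda_1+s)\|\Pi_Fz\|^2+(\epsilon-C\|z\|)\|z-\Pi_Fz\|,$$
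where the first term is absent if $d=0$. The right side is positive for small $z\ne0$. This proves (i).

For SGNN, Proposition 4 shows that the trajectory is bounded and that $\nu\in\mathcal P$. If $\alpha^0\in\mathcal P$, it also identifies the trajectory with that of $p=\iota_{\mathcal P}$, for every $\sigma$ satisfying (3). On $\mathcal P$ we have $W_s=\phi_s$, and the cells in $\mathcal P$ are the relative interiors of its faces. The last assertions follow. ∎

**Remark 1.** In [15] the exponential rate is bounded in terms of an unspecified Łojasiewicz constant. Under the assumptions of Theorem 4.1, it equals the least eigenvalue of the compression of $Q+sI$ to
$$\{z:\ Y^Tz=0,\ z_i=0\text{ whenever }\nu_i\in\{0,\gamma\}\}.$$
It is thus determined by the free support vectors.

## 5. Existence of regular matrices

We return to $b=(1,\dots,1)^T$.

**Proposition 9.** *Let $\sigma>2$. The symmetric matrices that are not regular for $p_\sigma$ form the zero set of a nonzero polynomial.*

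*Proof.* It suffices to satisfy each condition separately. For a cell $F$, the blocks $Q_F$ and $\Pi_FQ|_{L_F^\perp}$ can be prescribed independently. Moreover, every nonzero vector is cyclic for some symmetric operator. This settles (R3). It also settles (R1), provided that $\beta_F\ne0$ whenever $o_F=0$ and $\dim F\ge1$.

Suppose that $o_F=0$ and $\beta_F=0$, so that $b\in\operatorname{aff}D_F$. The cells of $p_\sigma$ are those of the hyperplane arrangement $\alpha_i=0$, $\alpha_i=\gamma$, $Y^T\alpha=0$. No coordinate equals $\gamma$ on $F$, because $0\in\operatorname{aff}F$. Let $S\ne\emptyset$ be the set of coordinates that are nonzero on $F$. There is a real $\eta$ such that
$$1-\sigma\chi_i=\eta y_i\qquad(i\in S),$$
where $\chi_i=-1,0,1$ according as $\alpha_i<0$, $0<\alpha_i<\gamma$ or $\alpha_i>\gamma$.

If $Y^T\alpha\ne0$ on $F$, then $|\eta|=\sigma(2n+1)\sqrt n>1+\sigma$, which is impossible. So $Y^T\alpha=0$ on $F$. The numbers $\sigma+1$, $1$ and $\sigma-1$ are distinct. Hence all $\chi_i$ with $i\in S$ agree, and so do all $y_i$. The numbers $y_i\alpha_i$, $i\in S$, then have the same strict sign. This contradicts $Y^T\alpha=0$.

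For (R2), we may assume $L_F\not\subset L_{F'}$. Choose $m\perp L_{F'}$ with $w=\Pi_Fm\ne0$, and choose $Q$ so that $w$ is cyclic for $Q_F$. Adding $r\,mm^T$ to $Q$ leaves $Q_{F'}$ unchanged. For every $\mu$, the function $r\mapsto\det(Q_F+r\,ww^T-\mu I)$ is affine, and by cyclicity it is not identically zero. So the two spectra are disjoint for all but finitely many $r$. ∎

For feasible initial points, it is enough to vary the diagonal.

**Proposition 10.** *For every symmetric $Q$ there is a finite set $\Gamma$ with the following property. If $\gamma\notin\Gamma$, then $Q+\operatorname{diag}(q)$ is regular for $\iota_{\mathcal P}$ for all $q$ outside a proper algebraic subset of $\mathbb R^n$.*

*Proof.* A cell $F$ of positive dimension has a set $S$ of free coordinates with $|S|\ge2$, and $L_F=\{z\in\mathbb R^S:Y^Tz=0\}$. Put $Y_S=\sum_{i\in S}y_ie_i$. Up to nonzero factors, the vectors $g_\ell$ are among
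$$\Pi_Fe_i\quad(i\in S),\qquad\Pi_FQ\big(e_k-y_kY_S/|S|\big)\quad(k\notin S).$$
Also $o_F=\gamma(\chi+aY_S)$, where $\chi$ is a $0$–$1$ vector supported outside $S$ and $a=-Y^T\chi/|S|$.

If $a=0$, then $\sum_{i\in S}y_i\alpha_i=0$ on $F$. So $S$ contains both labels and $\Pi_Fb\ne0$. In this case $\beta_F=\Pi_Fb-\gamma\Pi_FQ\chi$ does not depend on the diagonal of $Q$, and it vanishes for at most one $\gamma$. Let $\Gamma$ be the finite set of these values, and let $\gamma\notin\Gamma$.

It suffices to find one regular matrix of the required form. Take $Q+r\Lambda$, with $\Lambda=\operatorname{diag}(q)$ and $r\to\infty$. After scaling, its compression to $L_F$ tends to $\Lambda_F$. After scaling, each vector in (R1) tends to a nonzero multiple of one of the following:

* $\Pi_Fe_i$ with $i\in S$;
* $\Pi_F\Lambda Y_S$;
* a fixed nonzero vector $\beta_F$ with $a=0$.

So it suffices to choose $q$ such that these vectors are cyclic for $\Lambda_F$ and $\Lambda$ satisfies (R2).

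Let $q$ have distinct entries, and let $v$ be an eigenvector of $\Lambda_F$ with eigenvalue $\lambda$. Then $(q_i-\lambda)v_i=\eta y_i$ for $i\in S$ and some $\eta$. We have $\eta\ne0$, since $v$ has at least two nonzero entries. Normalize $\eta=1$. Then
$$v_i=\frac{y_i}{q_i-\lambda}\ne0,\qquad\langle\Lambda Y_S,v\rangle=|S|,\qquad\sum_{i\in S}\frac1{q_i-\lambda}=0.$$
Thus $\Pi_Fe_i$ and $\Pi_F\Lambda Y_S$ are cyclic.

If $v\perp\beta_F$, then $q_i=\lambda+y_i/v_i$ for $i\in S$, with $v$ in a fixed space of dimension $|S|-2$. Such $q$ form a null set. If $\lambda$ is an eigenvalue for two different sets $S$ and $S'$, then the numbers $1/(q_i-\lambda)$, $i\in S\cup S'$, satisfy two independent linear equations. By the same dimension count, $q$ again lies in a null set. So almost every $q$ is suitable. ∎

## 6. Applications to classification problems

### 6.1. The sigmoid kernel

Let $k(x,z)=\tanh(\rho_1\langle x,z\rangle+\rho_2)$, one of the kernels tested in [15].

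**Corollary 1.** *Suppose that the numbers $\langle x_i,x_j\rangle$, $i\le j$, are linearly independent over $\mathbb Q$. This holds for almost every training set, in any dimension. Fix $\rho_2$, $\gamma$ and $\sigma>2$. For all but finitely many $\rho_1$, the matrix $Q$ is regular for $p_\sigma$. For each such $\rho_1$ and each $\alpha^0\in B_\gamma$, the conclusions of Theorem 4.1 hold for all but countably many $s$ satisfying (3).*

*Proof.* Each entry $Q_{ij}$ is a nonconstant fractional linear function of $\exp(2\rho_1\langle x_i,x_j\rangle)$. Substitute these into the polynomial of Proposition 9 and clear denominators. The result is a nonzero polynomial in these exponentials. By the independence assumption, it is a nontrivial real exponential sum in $\rho_1$, so it has finitely many real zeros.

Finally, a nontrivial rational combination of the $\langle x_i,x_j\rangle$ is a nonzero polynomial in the data, and so vanishes only on a null set. ∎

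### 6.2. Arbitrary kernels

Proposition 10 and Theorem 4.1 give a statement with no assumption on the kernel or on the data points.

**Corollary 2.** *Let $Q$ be any symmetric matrix. For all but finitely many $\gamma$, and all $q$ outside a proper algebraic subset of $\mathbb R^n$, the following holds. For each $\alpha^0\in\mathcal P$ and all but countably many $s$, SGNN with matrix $Q+\operatorname{diag}(q)+sI$ converges to a strict local minimizer of the corresponding problem, at the rate given in Theorem 4.1. Here $\sigma$ is any number satisfying (3) for this matrix.*

The vector $q$ and the shift $s$ may be arbitrarily small.

### 6.3. The restrictions cannot be omitted

Let $n=4$, $Y=(1,1,1,-1)^T$, $\gamma=4$ and
$$Q=\begin{pmatrix}2&3&2&0\\3&2&2&0\\2&2&3&0\\0&0&0&0\end{pmatrix}.$$
Fix $\sigma$ satisfying (3) for $|s|\le1$. We show that, for all small $|s|$, an open set of initial points is attracted to a saddle point.

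The point $\alpha^*=(0,0,3,3)^T$ lies on an edge of $\mathcal P$, contained in the line $L=\mathbb R(0,0,1,1)^T$. The component of $b-Q\alpha^*$ orthogonal to $L$ is $-\frac12e_1-\frac12e_2-\frac92Y$. It lies in the interior, relative to $L^\perp$, of
$$\partial p_\sigma(\alpha^*)=\{-\mu_1e_1-\mu_2e_2+\eta Y:\ 0\le\mu_1,\mu_2\le\sigma,\ |\eta|\le18\sigma\}.$$
Let $\alpha$ be near $\alpha^*$, and let $z$ be its component orthogonal to $L$. Monotonicity gives $\langle\zeta,z\rangle\ge\langle\zeta^*,z\rangle$ for all $\zeta\in\partial p_\sigma(\alpha)$ and $\zeta^*\in\partial p_\sigma(\alpha^*)$. Hence there is $\epsilon>0$ such that $\frac{d}{dt}\|z\|\le-\epsilon$ whenever $z\ne0$ and $(s,\alpha)$ is near $(0,\alpha^*)$.

The speed is locally bounded. So, for small $|s|$, all trajectories starting in a fixed neighborhood of $\alpha^*$ reach $L$. By symmetry and uniqueness they satisfy $\alpha_1=\alpha_2$ from then on. By [15, Theorem 4.1], they converge to critical points of (1) with $\alpha_1=\alpha_2$.

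On the feasible points $(u,u,w,2u+w)^T$ we have
$$\phi_0=5u^2+4uw+\tfrac32w^2-4u-2w.$$
This function is strictly convex, and its minimizer is $\frac17(2,2,2,6)^T\in\operatorname{ri}\mathcal P$. So for small $|s|$ there is exactly one critical point with $\alpha_1=\alpha_2$, and it lies in $\operatorname{ri}\mathcal P$. It is a saddle point, since $(1,-1,0,0)^T$ is an eigenvector of $Q+sI$ with eigenvalue $s-1<0$. Thus regularity cannot be omitted from Theorem 4.1, even if the initial point is random.

This saddle point is nondegenerate, so it persists for nearby matrices. By Proposition 9, some of these are regular. For such a matrix, taking the saddle point as $\alpha^0$ shows that the exceptional set $\Sigma$ cannot be omitted either.

## 7. Conclusion

For a regular matrix and all but countably many spectral shifts, the critical point found by the network of Liu and Xue is a strict local minimizer of the shifted problem. It is reached in finite time exactly when it is a vertex. Otherwise the exact exponential rate is the least eigenvalue of the reduced Hessian. The corresponding result holds for bounded trajectories with any polyhedral convex penalty or constraint set.

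Regularity is an explicit sufficient condition, although checking it directly involves exponentially many determinants. We have not shown that the exceptional set of shifts is finite, and we give no bound on the time of the last switch.
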